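# STRONG AND CONVERSE FENCHEL DUALITY FOR ALL EFFICIENT SOLUTIONS: A DICHOTOMY FOR SEPARABLE BANACH LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fenchel-type duals of the convex vector problem $\text{v-min}_{x\in X}(f+g\circ A)(x)$ that use one strictly positive weight reach only its properly efficient solutions. We determine the separable Banach lattices in which a dual can reach all Pareto efficient solutions. The criterion is that each nonzero positive vector have a neighbourhood in the positive cone on which every strictly positive functional is bounded away from zero. If it holds, one Fenchel-type dual with a sequence of weights gives weak, strong and converse duality for the efficient solutions of every problem satisfying a closedness condition. If it fails, some linear problem over a closed convex cone satisfies the same condition but has a non-Borel efficient frontier, and no dual with Borel data gives weak and strong duality for it. For $1\le p<\infty$, the first case contains $L^p[0,1]$, $C[0,1]$ and $L^p([0,1];C[0,1])$, and the second contains $C([0,1];L^p[0,1])$. The duality theorems themselves are proved in locally convex spaces, under a covering assumption on the ordering cone.

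*Mathematics Subject Classification.* 49N15, 90C29, 46B42, 03E15.

*Key words and phrases.* Fenchel duality, vector optimization, Pareto efficiency, strong and converse duality, Banach lattices, analytic sets.

## 1. Introduction

The purpose of a dual problem is to certify that a primal solution cannot be improved. In vector optimization the solutions that cannot be improved are the Pareto efficient ones. Duals built on a strictly positive linear weight certify a smaller class, the properly efficient solutions. This is the case for Jahn's Lagrange-type theory [11] and for many of the duals collected in [5].

The Fenchel-type approach goes back to Breckner and Kolumbán [6]. Grad [10] developed it for the problem $\text{v-min}_{x\in X}(f+g\circ A)(x)$ with values in an ordered locally convex space. She proved strong duality under a regularity condition, and converse duality when the upper image is also closed. She further showed that her dual has the same maximal values as the one derived from [6] and, in $\mathbb R^m$ under a continuity assumption, as the one derived from [3]. Under her hypotheses these values are exactly the properly efficient ones. Since three different constructions stop at the same place, one may ask whether any dual reaches the remaining efficient solutions.

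In $\mathbb R^m$ this can be done lexicographically, as in Martínez-Legaz [15] and in Che, Kim, Kojima and Ryan [7]. These descriptions start from a supporting functional, and in infinite dimensions an efficient point may have none. It need not even be a norm limit of properly efficient points [8]. The closest positive results known to us are the characterizations of admissible statistical procedures by Stein [18] and Farrell [9]. They replace one exact scalarization by many approximate ones, and we borrow this idea. Sequences of multipliers also occur in [4], where they replace regularity conditions for a fixed scalarization.

We answer the question for all separable Banach lattices $V$. The answer depends on the following property of the positive cone $K$ and of the set $K^{+0}$ of strictly positive weights:

$$(LU)\quad \left\|\ \begin{array}{l}\text{for every } a\in K\setminus\{0\} \text{ there is } \delta>0 \text{ such that}\\ \inf\{\langle v^*,k\rangle : k\in K,\ \|k-a\|\le\delta\}>0 \ \text{ for all } v^*\in K^{+0}.\end{array}\right.$$

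The letters stand for locally uniform positivity. The radius $\delta$ must not depend on the weight. If $(LU)$ holds, one Fenchel-type dual gives weak, strong and converse duality for all efficient solutions of every problem satisfying a closedness condition $(CC)$. This condition follows from the hypotheses of the converse duality theorem in [10]. If $(LU)$ fails, there is a linear problem satisfying those hypotheses for which no dual with Borel data, of Fenchel type or otherwise, gives weak and strong duality. Thus, if each problem has some such dual of its own, then a single Fenchel-type construction serves them all.

The negative part uses descriptive set theory. Earlier results in this spirit are the non-Borel sets of extreme points of Jayne and Rogers [12] and the classification of order convergence in separable Banach lattices by Avilés, Rosendal, Taylor and Tradacete [2]. Our treatment of limits of convex combinations is related to Ostrovskii's in [16]. These papers do not concern efficiency or vector duality.

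Section 2 fixes the notation and lists the classical results we use. Section 3 introduces the dual and proves the duality theorems in locally convex spaces. Section 4 contains the dichotomy, Theorem 10, and applies it to spaces of vector-valued functions. The impossibility result is proved only for Banach lattices. For other ordering cones we give sufficient conditions.

Both alternatives occur when the costs to be minimized are stochastic processes. Complete duality holds in the space of square integrable processes with continuous paths, $L^2([0,1];C[0,1])$. It fails in the space of mean-square continuous processes, $C([0,1];L^2[0,1])$.

## 2. Preliminaries

Throughout, $X$, $Y$ and $V$ are real separated locally convex spaces, and $V$ is ordered by a pointed convex cone $K\neq\{0\}$ containing $0$. We write $u\le v$ when $v-u\in K$, and put

$$K_0:=K\setminus\{0\},\qquad K^+:=\{v^*\in V^*: v^*\ge0 \text{ on } K\},\qquad K^{+0}:=\{v^*\in V^*: v^*>0 \text{ on } K_0\}.$$

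Since $K$ is pointed, $K+K_0=K_0$. The set of minimal points of $M\subseteq V$ is $\operatorname{Min}M:=M\setminus(M+K_0)$. A set of elements of $K_0$ is a *$\pi$-base* if every element of $K_0$ majorizes one of them.

As in [10], $V^\bullet$ is $V$ with a greatest element $\infty_K$ added. A function $f:X\to V^\bullet$ is *proper* if $\operatorname{dom}f:=f^{-1}(V)$ is nonempty. It is *$K$-convex* if it satisfies the convexity inequality for $\le$. For $v^*\in K^+$, the function $v^*f$ equals $\langle v^*,f(\cdot)\rangle$ on $\operatorname{dom}f$ and $+\infty$ elsewhere. Its conjugate is $(v^*f)^*(x^*):=\sup_{x\in X}\{\langle x^*,x\rangle-(v^*f)(x)\}$.

Besides the separation theorem we use the Mazur–Orlicz theorem (see [17]). It states that for a real sublinear function $p$ and a nonempty convex set $B$ there is a linear functional $\nu\le p$ with $\inf_B\nu=\inf_Bp$.

A subset of a Polish space is *analytic* if it is a continuous image of a Polish space. We need the following facts from [13, Section 14]. Borel sets are analytic. Intersections of two analytic sets, and images and preimages of analytic sets under Borel maps, are analytic. Every analytic subset of $[1,2]$ is the projection of a closed subset of $[1,2]\times\mathbb N^{\mathbb N}$. Some analytic subset of $[1,2]$ has a non-analytic complement.

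Now let $V$ be a Banach lattice with positive cone $K$, regarded as a sublattice of $V^{**}$. The maps $v\mapsto v^+$ and $v\mapsto v\wedge w$ are nonexpansive. If $V$ is separable, it has a weak unit and $K^{+0}\ne\emptyset$. We also use four standard facts; for the first three see [1].

**(F1)** (Riesz–Kantorovich) For $e^*\in K^+$ and $v\in V$ one has $\langle e^*,v^+\rangle=\sup\{\langle\nu,v\rangle:0\le\nu\le e^*\}$.

**(F2)** (Nakano) Let $w\in V^{**}$ satisfy $|w|\le a$ for some $a\in K$. Then each $\nu\in K^+$ is a sum $\nu_1+\nu_2$ with $\nu_1,\nu_2\in K^+$ and $\langle w^+,\nu_1\rangle=\langle w^-,\nu_2\rangle=0$. Indeed, $w^+$ and $w^-$ are disjoint order continuous functionals on the Dedekind complete lattice $V^*$. One decomposes $\nu$ along the null ideal and the carrier of $w^+$, and $w^-$ vanishes on this carrier by Nakano's theorem.

**(F3)** (Kakutani) The ideal generated by $a\in K_0$ is lattice isomorphic to $C(\Omega)$ for a compact Hausdorff space $\Omega$, with $a$ corresponding to the constant $1$.

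**(F4)** If $b\in K_0$, $w\in K$ and $b\wedge w=0$, there is $\beta\in K^+$ with $\langle\beta,b\rangle=1$ and $\langle\beta,w\rangle=0$. To see this, extend $sb+tw\mapsto s$ by the Hahn–Banach theorem below the sublinear function $v\mapsto\|v^+\|/\|b\|$.

## 3. Fenchel-Type Duality for Efficient Solutions

Let $f:X\to V^\bullet$ and $g:Y\to V^\bullet$ be proper and $K$-convex, and let $A:X\to Y$ be linear and continuous. Suppose that $F:=f+g\circ A$ is proper. The primal problem is

$$(P)\qquad \underset{x\in X}{\text{v-min}}\ F(x),$$

and its *upper image* is the convex set $M:=F(\operatorname{dom}F)+K$. A point $\bar x\in\operatorname{dom}F$ is an *efficient solution* to $(P)$ if $F(\bar x)\notin M+K_0$. The values of the efficient solutions form the *efficient frontier* $\operatorname{Min}M$.

Likewise, consider a problem $\text{v-max}_{b\in\mathcal B}\,h(b)$ with $h:\mathcal B\to V$. A point $\bar b\in\mathcal B$ is an efficient solution if $h(\bar b)+K_0$ does not meet the *image set* $h(\mathcal B)$.

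**Definition 1.** *For such a dual problem we say that*

- *a) weak duality holds if $h(\mathcal B)\cap(M+K_0)=\emptyset$;*
- *b) strong duality holds if for each efficient solution $\bar x$ to $(P)$ the dual has an efficient solution $\bar b$ with $h(\bar b)=F(\bar x)$;*
- *c) converse duality holds if for each efficient solution $\bar b$ to the dual, $(P)$ has an efficient solution $\bar x$ with $F(\bar x)=h(\bar b)$.*

In [10], statements b) and c) refer instead to the *properly efficient* solutions, that is, the minimizers of $v^*F$ with $v^*\in K^{+0}$. Put

$$d(v^*,y^*):=-(v^*f)^*(-A^*y^*)-(v^*g)^*(y^*)\qquad (v^*\in K^+,\ y^*\in Y^*).$$

The dual $(D^\le)$ of [10] maximizes $v$ subject to $\langle v^*,v\rangle\le d(v^*,y^*)$ and $v^*\in K^{+0}$. We replace this constraint by a sequence of constraints, each of which excludes the improvements lying in one piece of $K_0$.

**Definition 2.** *A nonempty convex set $U\subseteq K_0$ is anchored if for every net $(u_i)$ in $U$ there is $k\in K_0$ such that*

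$$\langle v^*,k\rangle\le\limsup_i\,\langle v^*,u_i\rangle\quad\text{for all } v^*\in K^+.\tag{1}$$

*An anchored cover is a sequence $\mathcal U=(U_n)$ of anchored sets whose union is $K_0$.*

This notion involves only $V$ and $K$. Given an anchored cover $\mathcal U$, put $\tau_n(v^*):=\inf_{u\in U_n}\langle v^*,u\rangle$ and consider

$$(D^{\mathcal U})\qquad \underset{((v_n^*),(y_n^*),v)\in\mathcal B^{\mathcal U}}{\text{v-max}}\ h^{\mathcal U}((v_n^*),(y_n^*),v),$$

where $h^{\mathcal U}((v_n^*),(y_n^*),v):=v$ and

$$\mathcal B^{\mathcal U}:=\left\{((v_n^*),(y_n^*),v)\in (K^+)^{\mathbb N}\times(Y^*)^{\mathbb N}\times V:\ \langle v_n^*,v\rangle<d(v_n^*,y_n^*)+\tau_n(v_n^*)\ \text{ for all } n\right\}.$$

To compute its image set we use the convex sets

$$E:=\{(y-Ax,\ f(x)+g(y)+k): x\in\operatorname{dom}f,\ y\in\operatorname{dom}g,\ k\in K\}\subseteq Y\times V$$

and

$$\widetilde M:=\{v\in V:(0,v)\in\operatorname{cl}E\}\supseteq M.$$

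Since $E+(\{0\}\times K)=E$, a functional $(y,w)\mapsto\langle v^*,w\rangle-\langle y^*,y\rangle$ can be bounded below on $E$ only if $v^*\in K^+$. For $v^*\in K^+$, the definition of the conjugates gives

$$\inf_{(y,w)\in E}\{\langle v^*,w\rangle-\langle y^*,y\rangle\}=d(v^*,y^*).\tag{2}$$

**Theorem 1** (Weak Duality for $(P)-(D^{\mathcal U})$). *If $\mathcal U$ is an anchored cover, then $h^{\mathcal U}(\mathcal B^{\mathcal U})$ does not meet $\widetilde M+K_0$. In particular, weak duality holds.*

*Proof.* Let $v=m+k$ with $m\in\widetilde M$ and $k\in K_0$, and choose $n$ with $k\in U_n$. For all $v^*\in K^+$ and $y^*\in Y^*$, relation (2) gives $\langle v^*,m\rangle\ge d(v^*,y^*)$. Hence $\langle v^*,v\rangle\ge d(v^*,y^*)+\tau_n(v^*)$, so the $n$-th constraint cannot hold. $\square$

The next result shows that no other points are excluded. It needs no regularity condition.

**Theorem 2.** *If $\mathcal U$ is an anchored cover, then*

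$$h^{\mathcal U}(\mathcal B^{\mathcal U})=V\setminus(\widetilde M+K_0),$$

*and this is a $G_\delta$ subset of $V$.*

*Proof.* One inclusion is Theorem 1. For the other, let $v\notin\widetilde M+K_0$, fix $n$, and consider the convex set

$$Q:=E+(\{0\}\times(U_n-v)).$$

We claim that $(0,0)\notin\operatorname{cl}Q$. Otherwise there are nets $(y_i,w_i)\in E$ and $u_i\in U_n$ with $y_i\to0$ and $w_i+u_i\to v$. Choose $k\in K_0$ satisfying (1). Since $v-k\notin\widetilde M$, the point $(0,v-k)$ can be strictly separated from $\operatorname{cl}E$. By (2), there are $v^*\in K^+$ and $y^*\in Y^*$ with

$$\langle v^*,v-k\rangle<d(v^*,y^*)\le\langle v^*,w_i\rangle-\langle y^*,y_i\rangle\quad\text{for all } i.$$

Adding $\langle v^*,u_i\rangle$ to the second inequality and passing to the limit, we get

$$\limsup_i\,\langle v^*,u_i\rangle\le\langle v^*,v\rangle-d(v^*,y^*)<\langle v^*,k\rangle.$$

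This contradicts (1) and proves the claim.

We can therefore separate $(0,0)$ strictly from $\operatorname{cl}Q$. By (2), this yields $v_n^*\in K^+$ and $y_n^*\in Y^*$ with

$$0<d(v_n^*,y_n^*)+\tau_n(v_n^*)-\langle v_n^*,v\rangle.$$

As $n$ was arbitrary, $v\in h^{\mathcal U}(\mathcal B^{\mathcal U})$.

Finally, the points $v$ that satisfy the $n$-th constraint for some pair $(v_n^*,y_n^*)$ form an open set. The image set is the intersection of these open sets. $\square$

For strong and converse duality we assume the closedness condition

$$(CC)\quad \big\|\ \ \widetilde M=M.$$

We compare it with the regularity conditions of [10], which are the following.

- $(RC_1)$: $g$ is continuous at $Ax_0$ for some $x_0\in\operatorname{dom}F$.
- $(RC_2)$: $X$ and $Y$ are Fréchet spaces, $v^*f$ and $v^*g$ are lower semicontinuous for all $v^*\in K^+$, and the cone generated by $\operatorname{dom}g-A(\operatorname{dom}f)$ is a closed linear subspace.
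- $(RC_3)$: $\operatorname{dom}g-A(\operatorname{dom}f)$ spans a finite dimensional space, and the relative interiors of $\operatorname{dom}g$ and $A(\operatorname{dom}f)$ meet.

**Proposition 3.** *If $M$ is closed and one of $(RC_1)-(RC_3)$ holds, then $(CC)$ holds.*

*Proof.* Let $v\notin M$. Since $M$ is closed and convex and $M+K=M$, there is $v^*\in K^+$ with $\langle v^*,v\rangle<\inf_X v^*F$. The functions $v^*f$ and $v^*g$ have the same domains as $f$ and $g$. Under each of the three conditions, the scalar Fenchel duality theorem [19, Theorem 2.8.3] gives $y^*\in Y^*$ with $d(v^*,y^*)=\inf_Xv^*F$. By (2), $v\notin\widetilde M$. $\square$

**Theorem 4** (Strong Duality for $(P)-(D^{\mathcal U})$). *Let $\mathcal U$ be an anchored cover and let $(CC)$ hold. For every efficient solution $\bar x$ to $(P)$, the problem $(D^{\mathcal U})$ has an efficient solution with value $F(\bar x)$.*

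*Proof.* We have $F(\bar x)\notin M+K_0=\widetilde M+K_0$. By Theorem 2, $F(\bar x)$ is the value of a dual feasible point. This point is efficient because, by Theorem 1, $F(\bar x)+K_0$ does not meet the image set. $\square$

**Theorem 5** (Converse Duality for $(P)-(D^{\mathcal U})$). *Let $\mathcal U$ be an anchored cover and let $(CC)$ hold. If $\bar v$ is the value of an efficient solution to $(D^{\mathcal U})$, then $\bar v=F(\bar x)$ for an efficient solution $\bar x$ to $(P)$.*

*Proof.* We argue as in [10, Theorem 4]. The set $M=\widetilde M$ is closed. If $\bar v\notin M$, then for $k\in K_0$ and small $t>0$ the point $\bar v+tk$ lies outside $M$, and hence outside $M+K_0$. By Theorem 2 it belongs to the image set, which contradicts efficiency. Thus $\bar v\in M$, and Theorem 1 gives $\bar v\in\operatorname{Min}M$. $\square$

**Remark 1.** Under $(CC)$, the image set of $(D^{\mathcal U})$ is the largest subset of $V$ that weak duality allows. In particular, it contains every value in $V$ of the three duals studied in [10].

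Anchored covers exist in many familiar spaces.

**Proposition 6.** *Let $W_n\subseteq K_0$, $n\in\mathbb N$, be nonempty weakly compact convex sets whose union is a $\pi$-base. Then $(W_n+K)$ is an anchored cover. Such sets exist in each of the following cases:*

- *a) there is a countable $\pi$-base, as for the usual orders of $\mathbb R^{\mathbb N}$, $c_0$, $\ell^\infty$ and $C(T)$ with $T$ compact metric;*
- *b) $V$ is a reflexive Banach space, $K$ is closed and $K^{+0}\neq\emptyset$;*
- *c) $V$ is a separable Banach lattice with order continuous norm.*

*Proof.* The sets $W_n+K$ are convex and their union is $K_0$. If $u_i\ge w_i\in W_n$, then any weak cluster point $k\in W_n$ of $(w_i)$ satisfies (1).

In a) take singletons. In b) fix $e^*\in K^{+0}$ and take the nonempty sets among $\{k\in K:\|k\|\le n,\ \langle e^*,k\rangle\ge1/n\}$. In c) fix also a weak unit $e$ and take the nonempty sets among $\{k\in[0,e]:\langle e^*,k\rangle\ge1/n\}$. Here order intervals are weakly compact (see [1]), and each $k\in K_0$ majorizes $k\wedge e\ne0$. $\square$

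In case a) the constraints of $(D^{\mathcal U})$ are a form of Stein's condition [18]. Note that $K^{+0}$ is empty in $\mathbb R^{\mathbb N}$, so $(D^\le)$ has no feasible point there.

For a nonempty closed convex set $M\subseteq V$ with $M+K=M$, let $(P_M)$ be the problem $\text{v-min}_{x\in M}\,x$. It is the case of $(P)$ in which $X=V$, $Y=\{0\}$, $g=0$, and $f$ is the identity on $M$ and $\infty_K$ elsewhere. Its upper image is $M$, and it satisfies $(RC_1)$ and $(CC)$.

**Example 7.** Let $V=\ell^2$ with its usual order and unit vectors $e_i$, and let

$$M:=\{v\in\ell^2: v_1+\dots+v_m\ge-1/m\ \text{ for all } m\in\mathbb N\}.$$

Then $0$ is an efficient solution to $(P_M)$. For all $i,j$ and small $t>0$, both vectors $\pm t(e_i-e_j)$ belong to $M$. A functional minimized over $M$ at $0$ therefore has equal coordinates, so it is zero. Hence neither $(D^\le)$ nor a lexicographic sequence of continuous weights certifies this solution.

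By Proposition 6, the sets $U_n:=\{k\in K:k_1+\dots+k_n\ge1/n\}$ form an anchored cover. For $v_n^*:=e_1+\dots+e_{2n}$ we have $d(v_n^*,0)\ge-1/(2n)$ and $\tau_n(v_n^*)=1/n$. Thus $((v_n^*),(0),0)$ is feasible, and hence efficient, for $(D^{\mathcal U})$.

## 4. The case when $V$ is a Banach lattice

From now on $V\ne\{0\}$ is a separable Banach lattice and $K$ is its positive cone. For $a\in K$ and $\delta>0$ put

$$N(a,\delta):=\{k\in K:\|k-a\|\le\delta\}.$$

Condition $(LU)$ concerns single linear weights only. We first show that it nevertheless produces anchored sets.

**Proposition 8.** *Let $a\in K_0$ and $\delta>0$. If every element of $K^{+0}$ has a positive infimum on $N(a,\delta)$, then $N(a,\delta/2)$ is anchored.*

*Proof.* Since $K^{+0}\neq\emptyset$, the convex set $N(a,\delta/2)$ does not contain $0$. Let $(u_i)$ be a net in it, let $z_0\in V^{**}$ be a weak\* cluster point of this net, and put $z:=z_0\wedge a$. Then

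$$0\le z\le a,\qquad \|z-a\|\le\delta/2,\qquad \langle z,v^*\rangle\le\limsup_i\,\langle v^*,u_i\rangle\ \text{ for all } v^*\in K^+.$$

It suffices to find $k\in K_0$ with $k\le z$. Suppose that there is none. Put

$$w:=2z-a\qquad\text{and}\qquad J:=\{\nu\in K^+:\langle w^+,\nu\rangle=0\}.$$

Then $|w|\le a$ and $\|w-a\|\le\delta$, and $J$ is a norm closed convex cone.

We show that $J$ contains a strictly positive functional. Let $k\in K$ be annihilated by all elements of $J$. Given $\nu\in K^+$, write $\nu=\nu_1+\nu_2$ as in (F2). Then $\nu_1\in J$ and $\langle w,\nu_2\rangle\ge0$, so

$$\langle\nu,k\wedge a\rangle=\langle\nu_2,k\wedge a\rangle\le\langle\nu_2,a\rangle\le2\langle z,\nu_2\rangle\le2\langle z,\nu\rangle.$$

Hence $\frac12(k\wedge a)\le z$, and our assumption forces $k\wedge a=0$. If $k\neq0$, then (F4) gives $\beta\in K^+$ with $\langle\beta,k\rangle=1$ and $\langle\beta,a\rangle=0$. As $w^+\le a$, this $\beta$ belongs to $J$, contrary to the choice of $k$. Thus $k=0$.

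It follows that the open sets $\{v:\langle\nu,v\rangle>0\}$, with $\nu\in J$ and $\|\nu\|\le1$, cover $K_0$. By separability, the sets given by some sequence $(\nu_j)$ already do so. As in the exhaustion argument of Kreps [14], we obtain

$$e^*:=\sum_j2^{-j}\nu_j\in J\cap K^{+0}.$$

By hypothesis, $e^*\ge\eta$ on $N(a,\delta)$ for some $\eta>0$. If $\|v-a\|\le\delta$, then $v^+\in N(a,\delta)$. So the continuous sublinear function $p(v):=\langle e^*,v^+\rangle$ is at least $\eta$ on the closed ball with centre $a$ and radius $\delta$. The Mazur–Orlicz theorem gives a linear functional $\nu\le p$ with the same lower bound on this ball. Then $\nu$ is continuous, $0\le\nu\le e^*$, and $\langle\nu,a\rangle-\delta\|\nu\|\ge\eta$. Consequently

$$\eta\le\langle w,\nu\rangle\le\langle w^+,\nu\rangle\le\langle w^+,e^*\rangle=0,$$

which is a contradiction. $\square$

When $(LU)$ fails, the efficient points along an arc of a parabola can form the complement of any prescribed analytic set.

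**Theorem 9.** *Suppose that $(LU)$ fails. Then there are pairwise disjoint $b_0,b_1,b_2\in K_0$ such that the curve*

$$c(t):=b_0-tb_1+t^2b_2,\qquad t\in[1,2],$$

*has the following property. For every analytic set $S\subseteq[1,2]$ there is a closed convex cone $M$, containing $K$ and the curve, such that*

$$c(t)\in\operatorname{Min}M\iff t\notin S.$$

*Proof.* Fix $a\in K_0$ such that, for every $\delta>0$, some element of $K^{+0}$ has infimum $0$ on $N(a,\delta)$.

*Step 1: the curve.* The interval $[0,a]$ is not compact. Indeed, each $k\in N(a,\|a\|/2)$ majorizes the element $k\wedge a$ of $N(a,\|a\|/2)\cap[0,a]$. If this subset of $K_0$ were compact, every element of $K^{+0}$ would have a positive infimum on it, and hence on $N(a,\|a\|/2)$.

Thus the space $\Omega$ in (F3) is infinite, and $[0,a]$ contains four pairwise disjoint nonzero elements $u,b_0,b_1,b_2$. By (F4) there are $\beta_0,\beta_1,\beta_2\in K^+$ that vanish at $u$, hence on $[0,u]$, and are biorthogonal to $b_0,b_1,b_2$. For $t\in[1,2]$ put $\gamma_t:=t^2\beta_0+2t\beta_1+\beta_2$. Then

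$$\gamma_t\ge\beta_0\qquad\text{and}\qquad\langle\gamma_t,c(r)\rangle=(r-t)^2\ \text{ for all } r\in[1,2].\tag{3}$$

*Step 2: a family of improvements.* For each $m\in\mathbb N=\{1,2,\dots\}$ choose $e_m^*\in K^{+0}$ and a sequence in $N(a,2^{-m-1}\|u\|)$ along which $e_m^*$ tends to $0$. Taking the infimum of each term with $u$, we obtain $u_{m,n}\in[0,u]$ such that

$$\|u-u_{m,n}\|\le2^{-m-1}\|u\|\qquad\text{and}\qquad\lim_{n\to\infty}\langle e_m^*,u_{m,n}\rangle=0.\tag{4}$$

Put $u_{m,\infty}:=0$.

Let $\overline\Sigma$ be the compact metrizable space of nondecreasing sequences in $\mathbb N\cup\{\infty\}$, with the product topology. Let $\Sigma$ be the subspace of sequences with all terms finite. Taking successive differences shows that $\Sigma$ is homeomorphic to $\mathbb N^{\mathbb N}$. Define

$$u_\sigma:=\Big(u-\sum_{m=1}^\infty(u-u_{m,\sigma(m)})\Big)^+\ \text{ for }\sigma\in\Sigma,\qquad u_\sigma:=0\ \text{ for }\sigma\in\overline\Sigma\setminus\Sigma.$$

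By (4), the series converges and its sum has norm at most $\|u\|/2$. Its terms belong to $K$. Therefore

$$u_\sigma\in K_0\ \text{ for }\sigma\in\Sigma,\qquad 0\le u_\sigma\le u_{m,\sigma(m)}\le u\ \text{ for all }\sigma\in\overline\Sigma,\ m\in\mathbb N.\tag{5}$$

*Step 3: the cone.* Write $S$ as the projection of a closed subset $\Gamma$ of $[1,2]\times\Sigma$. Let $Z\subseteq[1,2]\times\overline\Sigma$ be the union of the closure of $\Gamma$ and the set $[1,2]\times\{(\infty,\infty,\dots)\}$. Then $Z$ is compact and

$$Z\cap([1,2]\times\Sigma)=\Gamma.\tag{6}$$

Let $M$ be the closed convex cone generated by $K$ and the vectors $c(r)-u_\sigma$ with $(r,\sigma)\in Z$. It contains the curve. If $t\in S$, there is $\sigma\in\Sigma$ with $c(t)-u_\sigma\in M$, so $c(t)\notin\operatorname{Min}M$ by (5).

*Step 4: efficiency outside $S$.* Let $t\in[1,2]\setminus S$, and let $k\in K$ satisfy $c(t)-k\in M$. We must show that $k=0$. There are $k_j\in K$ and finitely supported nonnegative measures $\lambda_j$ on $Z$ such that

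$$k+k_j+\int_Z(c(r)-u_\sigma)\,d\lambda_j(r,\sigma)\longrightarrow c(t).\tag{7}$$

Applying $\gamma_t$ and using (3), we get

$$\langle\gamma_t,k+k_j\rangle+\int_Z(r-t)^2\,d\lambda_j\longrightarrow0.$$

Both terms are nonnegative, so both tend to $0$. By (3), also $\langle\beta_0,k+k_j\rangle\to0$. Applying $\beta_0$ to (7) now gives $\lambda_j(Z)\to1$.

After passing to a subsequence, $(\lambda_j)$ converges weak\* to a probability measure $\lambda$ on $Z$. This measure is carried by $\{r=t\}$. Hence $\int c(r)\,d\lambda_j\to c(t)$, and (7) becomes

$$k+k_j-\int_Zu_\sigma\,d\lambda_j\longrightarrow0.\tag{8}$$

Put $Z_m:=\{(r,\sigma)\in Z:\sigma(m)<\infty\}$ and $\varepsilon_m:=\lambda(Z_m)$. The sets $Z_m$ decrease, because the sequences $\sigma$ are nondecreasing. By (6) their intersection is $\Gamma$, which does not meet $\{r=t\}$ since $t\notin S$. Thus $\varepsilon_m\to0$.

Fix $m$, and let $0\le\nu\le e_m^*$. By (4), the function $(r,\sigma)\mapsto\langle\nu,u_{m,\sigma(m)}\rangle$ is continuous on $Z$. It vanishes outside $Z_m$ and is bounded by $\langle\nu,u\rangle$. From (8) and (5) we obtain

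$$\langle\nu,k\rangle\le\lim_j\int_Z\langle\nu,u_{m,\sigma(m)}\rangle\,d\lambda_j=\int_Z\langle\nu,u_{m,\sigma(m)}\rangle\,d\lambda\le\varepsilon_m\langle\nu,u\rangle.$$

By (F1), $\langle e_m^*,(k-\varepsilon_mu)^+\rangle=0$. Since $e_m^*$ is strictly positive, this gives $0\le k\le\varepsilon_mu$. Letting $m\to\infty$, we conclude that $k=0$. $\square$

We can now state the main result. The problems $(P)$ in it have values in $V$ and arbitrary spaces $X$ and $Y$.

**Theorem 10.** *For a separable Banach lattice $V$ the following statements are equivalent:*

- *a) condition $(LU)$ holds;*
- *b) for every $a\in K_0$ there is $\delta>0$ such that $N(a,\delta)$ is anchored;*
- *c) there is an anchored cover $\mathcal U$, so that $(D^{\mathcal U})$ gives weak, strong and converse duality for every problem $(P)$ satisfying $(CC)$;*
- *d) the efficient frontier of every problem $(P)$ satisfying $(CC)$ is a $G_\delta$ set;*
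- *e) every problem $(P)$ satisfying $(CC)$ has some dual with an analytic image set for which weak and strong duality hold;*
- *f) $\operatorname{Min}M$ is analytic for every closed convex cone $M\supseteq K$.*

*Proof.* a) $\Rightarrow$ b). This is Proposition 8.

b) $\Rightarrow$ c). The sets in b) are neighbourhoods in the separable metric space $K_0$, so countably many of them cover it. The duality statements are Theorems 1, 4 and 5.

c) $\Rightarrow$ d) and c) $\Rightarrow$ e). Any dual with weak and strong duality satisfies

$$\operatorname{Min}M=M\cap h(\mathcal B).\tag{9}$$

The set $M$ is closed by $(CC)$, and $h^{\mathcal U}(\mathcal B^{\mathcal U})$ is a $G_\delta$ set by Theorem 2.

d) $\Rightarrow$ f) and e) $\Rightarrow$ f). Apply the hypothesis to $(P_M)$, using (9) in the second case.

f) $\Rightarrow$ a). Suppose that $(LU)$ fails. Apply Theorem 9 to an analytic set $S$ whose complement in $[1,2]$ is not analytic. This complement is the preimage of $\operatorname{Min}M$ under the continuous map $c$, so $\operatorname{Min}M$ is not analytic. $\square$

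**Remark 2.** A dual has *Borel data* if its feasible set is a Borel subset of a Polish, or standard Borel, space and its objective function is Borel. Its image set is then analytic. This includes duals whose variables are sequences of vectors and functionals on separable Banach spaces, subject to countably many Borel constraints, linear or not. If $(LU)$ fails, no such dual gives weak and strong duality for the linear problem $(P_M)$ in the last proof, even if it is designed for that problem alone.

Some restriction of this kind is needed. The problem of maximizing $v$ subject to $v\notin M+K_0$ always gives weak and strong duality, but it merely repeats the definition of efficiency. Constraints that quantify over all of $K_0$ are not automatically Borel.

The criterion can be worked out completely for continuous functions on a compact metric space without isolated points.

**Theorem 11.** *Let $T$ be a nonempty compact metric space without isolated points, and let $G\neq\{0\}$ be a separable Banach lattice. The statements of Theorem 10 hold for $V=C(T;G)$ if and only if $G$ has a countable $\pi$-base.*

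*Proof.* Let $(w_n)$ be a $\pi$-base of $G$. Choose nonzero continuous functions $\varphi_m:T\to[0,1]$ such that every nonempty open set contains the support of one of them. For $k\in K_0$, the nonempty open set $\{t:k(t)\neq0\}$ is the union of the closed sets $\{t:k(t)\ge w_n\}$. By Baire's theorem one of these has an interior point, so $k\ge\varphi_mw_n$ for some $m$ and $n$. Thus $V$ has a countable $\pi$-base, and Proposition 6 gives an anchored cover.

Now suppose that $G$ has no countable $\pi$-base. Then there is a nonzero $a\in G_+$ such that none of the sets

$$B_\delta:=\{w\in G_+:\|w-a\|\le\delta\},\qquad\delta>0,$$

has a nonzero positive lower bound. Otherwise countably many neighbourhoods with such lower bounds would cover $G_+\setminus\{0\}$, and these bounds would form a $\pi$-base. We regard $a$ as a constant function on $T$ and show that no $N(a,\delta)$ is anchored.

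Since nonempty open subsets of $T$ are infinite, there is a dense sequence $(t_j,w_j)$ in $T\times B_\delta$ with distinct points $t_j$. Using a partition of unity, choose continuous functions $u_n:T\to B_\delta$ with $u_n(t_j)=w_j$ for $j\le n$. Then $u_n\in N(a,\delta)$.

Let $k\in K$ satisfy (1) for this sequence. Testing (1) with the functionals $v\mapsto\langle w^*,v(t_j)\rangle$, where $w^*\in G^*_+$, gives $k(t_j)\le w_j$ for all $j$. By density and continuity, $k(t)$ is a lower bound of $B_\delta$ for each $t\in T$. Hence $k=0$, and statement b) of Theorem 10 fails. $\square$

The last example exhibits the failure of $(LU)$ directly. It also shows that the answer can change when two norms are interchanged.

**Example 12.** Let $1\le p<\infty$ and $V=C([0,1];L^p[0,1])$, and let $a$ be the constant function with value $\mathbf 1$. Divide $[0,1]$ into intervals $I_1,\dots,I_m$ of equal length. Choose distinct points $t_j\in[0,1]$ and indices $i(j)\in\{1,\dots,m\}$ such that $\{t_j:i(j)=i\}$ is dense for each $i$. Define

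$$\langle e^*,v\rangle:=\sum_{j=1}^\infty2^{-j}\int_{I_{i(j)}}v(t_j)(s)\,ds.$$

If $k\in K$ and $\langle e^*,k\rangle=0$, then each continuous function $t\mapsto\int_{I_i}k(t)(s)\,ds$ vanishes on a dense set, so $k=0$. Thus $e^*\in K^{+0}$.

Let $u_n$ take the value $\mathbf 1-\chi_{I_{i(j)}}$ at $t_j$ for $j\le n$. Extend it affinely between consecutive nodes and constantly beyond the extreme ones. Then $0\le u_n\le a$,

$$\|u_n-a\|\le m^{-1/p}\qquad\text{and}\qquad\langle e^*,u_n\rangle\le2^{-n}.$$

Since $m$ is arbitrary, $(LU)$ fails. So some linear problem over a closed convex cone in this space has no dual with Borel data giving weak and strong duality.

Now let $V=L^p([0,1];C[0,1])$, and let $(w_n)$ be a $\pi$-base of $C[0,1]$. The sets

$$W_{n,m}:=\Big\{\varphi\,w_n:\ \varphi\in L^p[0,1],\ 0\le\varphi\le1,\ \int_0^1\varphi\ge\frac1m\Big\}$$

are convex and weakly compact, being continuous linear images of such sets in $L^p[0,1]$. For $k\in K_0$, one of the sets $\{s:k(s)\ge w_n\}$ has positive measure, so $k$ majorizes an element of some $W_{n,m}$. By Proposition 6 there is an anchored cover $\mathcal U$. In this space, therefore, $(D^{\mathcal U})$ gives weak, strong and converse duality for all efficient solutions of every problem satisfying $(CC)$.
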